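# Logarithmically Long Lists Replace User Features in Contextual Dependent Click Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When user and item features are concatenated in a generalized linear click model, the user contributes one offset to the scores of all items. This offset never changes the optimal ranking. We ask how long a recommended list must be before an efficient algorithm can do without the user features. For links such as probit and complementary log-log, the answer is logarithmic in the item dimension $d$, up to a factor $\log\log d$. For every analytic link we give a polynomial-time algorithm in the dependent click model with regret $K(d\log n)^{O(1)}\sqrt n$, provided that the list length $K$ is at least a constant times $\log(d\log n)$. The offsets and termination probabilities may be hidden and adversarial. Conversely, let the link be meromorphic and not of logistic type, and let $K=o(\log d/\log\log d)$. Then any polynomial-time algorithm with regret $d^{O(1)}n^{1-\Omega(1)}$ would solve learning parity with noise on $m$ bits in time $2^{o(m/\log m)}$.

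## 1 Introduction

In the dependent click model (DCM), a user reads a list from the top and may click several items before leaving satisfied [2]. Katariya et al. [3] introduced the corresponding bandit problem. Liu, Li and Zhang [1] added contexts, modelling attraction as a link function $\mu$ applied to a linear score. In their web search experiment, the context of user $i$ and page $j$ is a concatenation $[u_i,v_j]$. The score is then a page term plus a user term, so all users rank the pages in the same way. It is natural to ask whether the recommender needs to collect $u_i$ at all.

For the linear link and a single recommendation, it does not. Semiparametric bandit algorithms cancel an arbitrary offset by randomization and attain regret $\tilde O(d\sqrt n)$ [4,5]. Recent work in this line keeps the offset additive [6]. Inside a nonlinear link, however, the offset also changes the slope that converts a score difference into a click difference, and randomization does not cancel this slope. Policy-based methods such as Exp4 [7] tolerate the offset but take time exponential in $d$.

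Econometrics treats such offsets as fixed effects. Two responses from one individual remove the effect for the logistic link [8], and essentially only for that link [9]. Some further links can be handled with more responses [10], and for general links the bias can be reduced as the number of responses grows [11,12]. These results concern estimation from fully observed, independent individuals. A recommender faces arbitrary contexts, sees censored responses, and pays for each experiment.

We show that the list itself can stand in for the user features, and we determine how long it must be. Our contributions are as follows. First, we construct estimators of analytic functions of the offset whose bias is exponentially small in the list length. They use each item once and remain stable when the item scores are estimated incorrectly. Second, we use them to obtain $\tilde O(\sqrt n)$ regret in polynomial time for every analytic link, with lists of logarithmic length (Theorem 1). We know of no earlier efficient guarantee of this kind. Third, we show that nearly logarithmic length is necessary, unless the best known running time for learning parity with noise can be substantially improved (Theorem 2).

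## 2 Problem Formulation

There are $L\ge K$ items and $n$ time steps. At step $t$ the environment chooses, possibly depending on the past,

- contexts $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|_2\le1$, for $a\in[L]$;
- a user offset $b_t\in[-1,1]$;
- termination probabilities $\bar v_t(1)\ge\dots\ge\bar v_t(K)$.

The agent sees only the contexts and displays a list $A_t$ of $K$ distinct items. Item $a$ attracts the user with probability
$$\bar w_t(a)=\mu(\theta_*^\top x_{t,a}+b_t),$$
where $\theta_*$ is unknown and $\|\theta_*\|_2\le1$. The user scans the list and clicks each attractive item reached. After a click at position $k$, the user leaves satisfied with probability $\bar v_t(k)$. Given the environment's choices, all these draws are independent. The agent observes the clicks but not the satisfaction.

The expected reward of $A=(a_1,\dots,a_K)$ and the regret are
$$f_t(A)=1-\prod_{k=1}^K\bigl(1-\bar v_t(k)\bar w_t(a_k)\bigr),\qquad \mathcal R(n)=\mathbb E\sum_{t=1}^n\bigl(f_t(A_t^*)-f_t(A_t)\bigr).$$
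The optimal list $A_t^*$ contains the $K$ items with the largest scores $\theta_*^\top x_{t,a}$, in decreasing order.

Within a step we write $x_a$ and $w_a$ for $x_{t,a}$ and $\bar w_t(a)$. Position $k$ is reached with probability $\chi_k(A)=\prod_{l<k}(1-\bar v_t(l)w_{a_l})$. Telescoping the products gives, for any two lists,
$$f_t(A')-f_t(A)\le\sum_{k=1}^K\chi_k(A)\,(w_{a'_k}-w_{a_k})_+ .\tag{1}$$

The link $\mu:\mathbb R\to(0,1)$ is known and real analytic, with $\mu'>0$. Let $c_\mu$ and $k_\mu$ be the minimum and maximum of $\mu'$ on $[-4,4]$. Put
$$q=\min\{\mu(-2),1-\mu(2)\},\qquad \Lambda=\log(8n),\qquad \|z\|_V^2=z^\top Vz.$$
The letter $C$ denotes constants that depend only on $\mu$ and may change between occurrences. An algorithm is *efficient* if its running time is polynomial in $d$, $L$ and $n$. We assume that $\mu$ and $\mu'$ can be evaluated in polynomial time and, as usual, ignore rounding.

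## 3 Algorithm and Results

### 3.1 Algorithm

If a list begins with a set $T$ of items, none of them is clicked with probability $\prod_{j\in T}(1-w_j)$, whatever the termination probabilities are. Hence we can estimate *multi-affine* polynomials in the attraction probabilities, meaning polynomials of degree at most one in each variable. Our first lemma says that these approximate analytic functions of the offset very well.

Fix an open complex rectangle $U\supset[-3,3]$, thin enough that $\mu$ is holomorphic and nonzero near the closure of $U+[-2,2]$.

**Lemma 1.** *There are constants $M\in\mathbb N$, $\tau_0\in(0,1]$ and $C$ with the following property. Let $\psi$ be $1-\mu$ or $1/(1-\mu)$. Let $J\ge1$, $N=MJ$ and $\delta_1,\dots,\delta_N\in[-\tau_0,\tau_0]$. Let $F$ be holomorphic on $U$ and real on the real axis, with $|F|\le B$. Then there is a multi-affine polynomial $G_F$, whose coefficients have absolute sum at most $BC^J$, such that for all $s,s_1,\dots,s_N\in[-2,2]$,*
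$$\bigl|G_F(\psi(s_1),\dots,\psi(s_N))-F(s)\bigr|\le CB\Bigl(2^{-J}+\frac1N\sum_{j=1}^N|s_j-s-\delta_j|\Bigr).\tag{2}$$
*It can be found by a linear program of size $2^{O(J)}$.*

The proof is in Section 3.3. For identical coins, Nacu and Peres [13] simulate analytic functions with exponentially decaying tails on the number of tosses. Our coins differ, and their differences $\delta_j$ are only estimates. It is essential that the constant in (2) does not grow with $J$.

**Parameters.** Let $\tau\le\tau_0$, $\gamma\le1/2$ and $c_0\le1$ be small positive constants, fixed in the proof of Lemma 3. Set
$$\epsilon=\frac1{24d\Lambda},\qquad \eta=c_0\sqrt\epsilon,\qquad J=\Bigl\lceil\log_2\frac1{c_0\epsilon\eta^2}\Bigr\rceil,$$
$$N=MJ,\qquad K_0=N\lceil2/\tau\rceil,\qquad \kappa=q^{K_0}.$$
Thus $K_0=O(\log(d\Lambda))$. We require $K\ge2K_0$. Each experiment below returns a vector $z_t$ with $\|z_t\|_2\le2$ and a number $r_t$ with $|r_t|\le\rho$, where $\rho=C^J\ge1$. Set $\beta^2=84\rho^2d\Lambda$.

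**Choosing a pair.** The agent keeps an estimate $\theta_t$ in the unit ball and a matrix $V_t$. It sorts the items as $g_1,\dots,g_L$ by decreasing estimated score. We call $A^{\rm gr}=(g_1,\dots,g_K)$ the greedy list.

An item $g_j$ with $j>i$ is a *rival* at position $i$ if
$$\theta_t^\top(x_{g_i}-x_{g_j})\le\beta\|x_{g_i}-x_{g_j}\|_{V_t^{-1}}.$$
This is the pairwise test of [5]. Let $\lambda_i$ be the largest value of $\|x_{g_i}-x_{g_j}\|_{V_t^{-1}}$ among rivals, or zero if there is none. The agent draws $i$ uniformly from $[K]$. If $\lambda_i>0$, it takes $a=g_i$ and a rival $a'$ attaining $\lambda_i$, and sets
$$z=x_a-x_{a'},\qquad \hat u=\theta_t^\top z\in[0,\min\{2,\beta\lambda_i\}].$$

**Choosing helpers.** Define a window $W$, a prefix length $h$, a factor $\pi$ and a function $\psi$ as follows.

| | $W$ | $h$ | $\pi$ | $\psi$ |
|---|---|---|---|---|
| $i\le K_0$ | $g_{i+1},\dots,g_{i+K_0}$ | $i-1$ | $1$ | $1-\mu$ |
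| $i>K_0$ | $g_{i-K_0},\dots,g_{i-1}$ | $i-K_0-1$ | $\prod_{j\in W}(1-w_j)$ | $1/(1-\mu)$ |

In the first case we will insert helpers before $a$. In the second there may be no room to do so, and we delete them instead.

By pigeonhole, $W$ contains a set $H$ of $N$ *helpers* whose estimated scores lie in an interval of length $\tau$. Let $\bar x$ be their mean context, and put $\delta_j=\theta_t^\top(x_j-\bar x)$ for $j\in H\cup\{a\}$. Define
$$F_j(s)=\mu(s+\delta_j)-\mu(s)\quad(j\in H),\qquad F_a(s)=\mu(s+\delta_a),$$
$$F_{aa'}(s)=\frac1{\mu(s+\delta_a)}\int_0^1\mu'(s+\delta_a-y\hat u)\,dy.$$
We apply Lemma 1 with the shifts $(\delta_j)_{j\in H}$. We take $B=C\tau$ for the functions $F_j$ with $j\in H$, and $B=C$ for the other two.

To *draw a monomial* from $\sum_Tc_T\prod_{j\in T}(1-w_j)$, choose $T$ with probability $|c_T|/\sum_S|c_S|$ and put $\hat c=\operatorname{sgn}(c_T)\sum_S|c_S|$. For the zero polynomial, take $T=\emptyset$ and $\hat c=0$. Unspecified list positions are filled arbitrarily.

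**Calibration.** Choose $j=a$ with probability $\gamma$, and otherwise choose $j$ uniformly from $H$. Using Lemma 1 with $1-\mu$ in both cases of the table, draw a monomial from
$$w_j-G_{F_j}\bigl((1-w_l)_{l\in H}\bigr).$$
Display a list beginning with $T$. Return
$$z_t=x_j-\bar x,\qquad r_t=\frac{2\hat c}{c_\mu}\,\mathbb 1\{\text{no item of $T$ is clicked}\}.$$

**Comparison.** Use the function $\psi$ from the table. Let $G$ denote $G_{F_{aa'}}$ evaluated at $(1-w_j)_{j\in H}$ or at $(1/(1-w_j))_{j\in H}$, respectively. In both cases $\pi G$ is a multi-affine polynomial in $(1-w_j)_{j\in W}$ with known coefficients. Put $p=\hat u/4\le1/2$.

- *Exchange, with probability $1-p$.* Draw a fair sign $\varsigma$. Display the greedy list, with $a$ and $a'$ exchanged if $\varsigma=-1$. Let $o$ indicate that the first click after position $h$ is at position $i$. Return $z_t=oz$ and $r_t=4\varsigma/(c_\mu(1-p))$.
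- *Probe, with probability $p$.* Draw a monomial from $\pi G$. Display $g_1,\dots,g_h$, then $T$, then $a$. Let $o$ indicate that the first click after position $h$ is on $a$. Return $z_t=\kappa oz$ and $r_t=-8\hat c/(c_\mu\kappa)$.

All these lists fit because $K\ge2K_0$. Random exchanges are a standard way to compare two items [14]. The probe supplies the missing slope. It is costly, but it is needed only with probability proportional to the estimated gap. The update in Algorithm 1 is an online Newton step [15].

> **Algorithm 1. Contextual DCM bandits without user features**
>
> Initialize $\theta_1=0$ and $V_1=4I$. For $t=1,\dots,n$:
>
> 1. Observe the contexts, form the greedy list, and draw $i$ uniformly from $[K]$.
> 2. If $\lambda_i=0$, display the greedy list, set $z_t=0$ and $r_t=0$, and go to line 5.
> 3. Choose $a$, $a'$ and $H$.
> 4. If $\beta\|x_j-\bar x\|_{V_t^{-1}}>\eta$ for some $j\in H\cup\{a\}$, run a calibration. Otherwise run a comparison.
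> 5. Set $V_{t+1}=V_t+z_tz_t^\top$.
> 6. Let $\theta_{t+1}$ be the projection of $\theta_t+r_tV_{t+1}^{-1}z_t$ onto the Euclidean unit ball in the norm $\|\cdot\|_{V_{t+1}}$.

### 3.2 Results

**Theorem 1.** *For every link as in Section 2 there is a constant $C$ such that, whenever $K\ge C\log(d\Lambda)$, Algorithm 1 is efficient and*
$$\mathcal R(n)\le K(d\Lambda)^C\sqrt n .$$

The bound does not depend on $L$ or on how the offsets are generated. For $d\ge2$ and all horizons $n\le e^d$, lists of length $O(\log d)$ suffice.

*Proof.* Let $\mathbb E_t$ denote expectation given the past, the environment's choices at step $t$, and the drawn position $i$. Put
$$\Phi_t=\|\theta_t-\theta_*\|_{V_t}^2,\qquad \Delta_t=z_t^\top(\theta_*-\theta_t),\qquad \omega_t=\|z_t\|_{V_t^{-1}}^2 .$$
Since $\omega_t\le1$, the usual determinant argument [16] gives
$$\sum_{t=1}^n\omega_t\le2\sum_{t=1}^n\log(1+\omega_t)=2\log\frac{\det V_{n+1}}{\det V_1}\le2d\Lambda.\tag{3}$$
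We first determine how much bias the update tolerates.

**Lemma 2.** *Suppose that, whenever $\Phi_t\le\beta^2$,*
$$\mathbb E_t[r_t\Delta_t]\ge\mathbb E_t[\Delta_t^2]-\epsilon\beta^2\,\mathbb E_t[\omega_t].\tag{4}$$
*Then with probability at least $1-2/n$, we have $\Phi_t\le\beta^2$ for all $t\le n$.*

*Proof.* Let $X_t=\Delta_t^2-2r_t\Delta_t$. Projection does not increase the distance to $\theta_*$, so expanding the square gives
$$\Phi_{t+1}\le\Phi_t+X_t+\rho^2\omega_t.$$
Since $|\Delta_t|\le4$, we have $|X_t|\le6\rho|\Delta_t|\le24\rho$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ yields
$$\mathbb E_t\exp\frac{X_t}{36\rho^2}\le\exp\frac{\mathbb E_t[X_t+\Delta_t^2]}{36\rho^2}.$$
Also $\mathbb E_te^{-\omega_t}\le e^{-\mathbb E_t\omega_t/2}$. Apply the maximal inequality to the two resulting nonnegative supermartingales, and use (3). With probability at least $1-2/n$, for all $t\le n$,
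$$\sum_{l\le t}X_l\le\sum_{l\le t}\mathbb E_l[X_l+\Delta_l^2]+36\rho^2\Lambda,\qquad \sum_{l\le t}\mathbb E_l\omega_l\le6d\Lambda.$$
On this event we argue by induction, starting from $\Phi_1\le4$. If $\Phi_l\le\beta^2$ for all $l\le t$, then (4) gives $\mathbb E_l[X_l+\Delta_l^2]\le2\epsilon\beta^2\mathbb E_l\omega_l$. Therefore
$$\Phi_{t+1}\le4+12\epsilon\beta^2d\Lambda+36\rho^2\Lambda+2\rho^2d\Lambda\le\beta^2.\qquad\square$$

**Lemma 3.** *For sufficiently small constants $\tau$, $\gamma$ and $c_0$, both experiments satisfy (4) whenever $\Phi_t\le\beta^2$. Moreover,*
$$\mathbb E_t\omega_t\ge\frac{\gamma\eta^2}{N\beta^2}\ \text{ in a calibration},\qquad \mathbb E_t\omega_t\ge\frac{q\kappa}2\chi\lambda_i^2\ \text{ in a comparison},\tag{5}$$
*where $\chi=\chi_{h+1}(A^{\rm gr})$.*

*Proof.* Put $s=b_t+\theta_*^\top\bar x\in[-2,2]$. For $j\in H\cup\{a\}$, put $e_j=(\theta_*-\theta_t)^\top(x_j-\bar x)$. Then
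$$w_j=\mu(s+\delta_j+e_j),\qquad \sum_{j\in H}e_j=0.$$
Let $\sigma^2=N^{-1}\sum_{j\in H}e_j^2$. The average on the right of (2) is at most $\sigma$.

*Calibration.* For $j\in H$, inequality (2) shows that $w_j-G_{F_j}$ differs from
$$\mu(s+\delta_j+e_j)-\mu(s+\delta_j)+\mu(s)$$
by at most $C\tau(2^{-J}+\sigma)$, where $C$ does not depend on $\tau$. Multiply by $e_j$ and average. The term $\mu(s)$ cancels, so for small $\tau$,
$$\frac1N\sum_{j\in H}(w_j-G_{F_j})e_j\ge c_\mu\sigma^2-C\tau(2^{-J}+\sigma)\sigma\ge\frac{3c_\mu}4\sigma^2-C4^{-J}.$$
Similarly,
$$(w_a-G_{F_a})e_a\ge c_\mu e_a^2-C(2^{-J}+\sigma)|e_a|\ge\frac{c_\mu}2e_a^2-C(4^{-J}+\sigma^2).$$
Choose $\gamma$ so that $\gamma C\le(1-\gamma)c_\mu/4$ for the last constant $C$. Mixing the two bounds and multiplying by $2/c_\mu$ gives
$$\mathbb E_t[r_t\Delta_t]\ge(1-\gamma)\sigma^2+\gamma e_a^2-C4^{-J}=\mathbb E_t[\Delta_t^2]-C4^{-J}.$$
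Every item of $H\cup\{a\}$ is selected with probability at least $\gamma/N$. The test in line 4 therefore gives the first part of (5). Finally, $N4^{-J}\le M2^{-J}\le Mc_0\epsilon\eta^2$, so (4) holds for small $c_0$.

*Comparison.* Put $e=z^\top(\theta_*-\theta_t)$. In an exchange, $o=1$ has probability $\chi\pi w_a$ or $\chi\pi w_{a'}$, according to the sign. In a probe with monomial $T$, it has probability $\chi w_a\prod_{j\in T}(1-w_j)$. Hence
$$\mathbb E_t[r_t\Delta_t]=\frac2{c_\mu}\chi\pi\,Ye,\qquad\text{where } Y=w_a-w_{a'}-\hat uw_aG.$$
Write $z_t=\alpha_tz$, with $\alpha_t\in\{0,\kappa,1\}$. Since $\kappa\le\pi$ and $p\le1/2$,
$$\tfrac q2\chi\pi\le\mathbb E_t[\alpha_t^2]\le\chi\pi.\tag{6}$$
This proves the second part of (5).

Let $s_a=s+\delta_a+e_a$. Then $w_{a'}=\mu(s_a-\hat u-e)$, and the definition of $F_{aa'}$ gives $\hat uw_aF_{aa'}(s+e_a)=\mu(s_a)-\mu(s_a-\hat u)$. Thus
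$$Y=\mu(s_a-\hat u)-\mu(s_a-\hat u-e)+\hat uw_a\bigl(F_{aa'}(s+e_a)-G\bigr).$$
If $\Phi_t\le\beta^2$, line 4 ensures that $|e_j|\le\eta$ on $H\cup\{a\}$. The function $F_{aa'}$ is $C$-Lipschitz on $[-3,3]$, and $2^{-J}\le\eta$. By (2), the last bracket is at most $C\eta$ in absolute value. Since $\hat u\le\beta\lambda_i$,
$$\frac2{c_\mu}Ye\ge2e^2-C\eta\beta\lambda_i|e|\ge e^2-C\eta^2\beta^2\lambda_i^2.$$
Multiplying by $\chi\pi$ and using both sides of (6) gives
$$\mathbb E_t[r_t\Delta_t]\ge\mathbb E_t[\Delta_t^2]-C\eta^2\beta^2\,\mathbb E_t\omega_t.$$
As $\eta^2=c_0^2\epsilon$, this implies (4) for small $c_0$. $\square$

We now bound the regret. Steps with $\lambda_i=0$ satisfy (4) trivially. By Lemmas 2 and 3, steps with $\Phi_t>\beta^2$ contribute at most $2$ in expectation. Consider a step with $\Phi_t\le\beta^2$.

For each $k$, some $g_j$ with $j\ge k$ has true score at least that of the $k$th best item. If this score exceeds the score of $g_k$, then $g_j$ is a rival at position $k$, and the excess is at most $\beta\lambda_k$. By (1),
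$$f_t(A_t^*)-f_t(A^{\rm gr})\le k_\mu\beta\sum_{k=1}^K\chi_k(A^{\rm gr})\lambda_k.$$
The right side is the mean of $Kk_\mu\beta\chi_i(A^{\rm gr})\lambda_i$ over the uniform position $i$. Charge this quantity to the step, together with the expected loss of the displayed list relative to the greedy list.

If $\lambda_i=0$, the charge is zero. A calibration is charged at most $Kk_\mu\beta+1$. By (3) and (5), the expected number of calibrations is at most $2d\Lambda N\beta^2/(\gamma\eta^2)$.

A comparison keeps the first $h$ greedy items, and $\chi_i(A^{\rm gr})\le\chi$. By (1), an exchange loses at most $2k_\mu\beta\chi\lambda_i$. A probe loses at most $\chi$ and has probability at most $\beta\lambda_i/4$. By (5), the charge is at most
$$CK\beta\chi\lambda_i\le CK\beta\sqrt{\mathbb E_t\omega_t/\kappa}.$$
Summing, and using Cauchy–Schwarz and (3), we obtain
$$\mathcal R(n)\le2+(Kk_\mu\beta+1)\frac{2d\Lambda N\beta^2}{\gamma\eta^2}+CK\beta\sqrt{\frac{nd\Lambda}\kappa}.$$
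Each of $N$, $\beta$, $1/\eta$ and $1/\kappa$ is at most $(d\Lambda)^C$, which proves the regret bound. Each step needs sorting, matrix operations, one convex projection and one linear program of size $2^{O(J)}=(d\Lambda)^{O(1)}$. $\square$

### 3.3 Computing the Polynomials Efficiently

*Proof of Lemma 1.* Normalize so that $B=1$. Rescale $\psi$ affinely so that $\psi([-3,3])=[-1,1]$. Undoing this rescaling changes the coefficient bound by a factor of at most $C^N$.

For $\varrho>1$, let $\mathcal E$ be the filled ellipse with foci $\pm1$ whose semiaxes sum to $\varrho$. Choose $\varrho$ close enough to $1$ that $\psi^{-1}$ extends holomorphically near $\mathcal E$, with values in $U$ and in the domain of $\psi$. Let $\mathcal A$ be the space of functions that are continuous on $\mathcal E$, holomorphic inside and real on the real axis, with the supremum norm.

*Division by a Chebyshev polynomial.* Every $f\in\mathcal A$ has a unique representation
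$$f=P+\mathsf T_D\,f_1,\qquad \deg P<D,\quad f_1\in\mathcal A,\tag{7}$$
where $\mathsf T_D$ is the Chebyshev polynomial of degree $D$ and $P$ interpolates $f$ at its zeros.

The $k$th Chebyshev coefficient of $f$ is at most $2\varrho^{-k}\|f\|$ in absolute value [17, Theorem 8.1]. At the zeros of $\mathsf T_D$, each $\mathsf T_k$ agrees with $0$ or with some $\pm\mathsf T_{k'}$, where $k'\le\min\{k,D-1\}$. Since $\|\mathsf T_{k'}\|\le\varrho^{k'}$,
$$\|P\|\le\Bigl(2D+\frac{2\varrho}{\varrho-1}\Bigr)\|f\|.$$
On the boundary of $\mathcal E$ we have $|\mathsf T_D|\ge(\varrho^D-\varrho^{-D})/2$. By the maximum principle, we can fix $D$ so large that $\|f_1\|\le\|f\|/16$.

*Division using distinct items.* For a polynomial $P$ of degree at most $D$, define $P^\sharp(\xi_1,\dots,\xi_M)$ by replacing each power $y^k$ with the average product of $k$ distinct variables. This polynomial is multi-affine, and $P^\sharp(y,\dots,y)=P(y)$.

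On $[-1,1]^M$, the average product differs from the $k$th power of the mean by at most $k^2/M$, as one sees by comparing sampling with and without replacement. Fix $M$ so large that $|\mathsf T_D^\sharp|\le2$ on this cube, for the degrees $D$ arising from both choices of $\psi$.

Put $\phi_j(y)=\psi(\psi^{-1}(y)+\delta_j)$. For small $\tau_0$, these functions lie in $\mathcal A$ and are within $O(\tau_0)$ of the identity. For any block $I$ of $M$ indices, the operator
$$(P,f_1)\longmapsto P^\sharp(\phi_I)+\mathsf T_D^\sharp(\phi_I)\,f_1$$
is therefore within $O(\tau_0)$ in norm of the isomorphism (7). Fix $\tau_0$ so small that it is invertible, and that the preimage of $f$ satisfies $\|f_1\|\le\|f\|/8$ and $\|P\|\le C\|f\|$.

*Iteration.* Split $[N]$ into blocks $I_1,\dots,I_J$. Starting with $f=F\circ\psi^{-1}$, divide once with each block. This gives
$$f=G(\phi_1,\dots,\phi_N)+f_J\prod_{l\le J}\mathsf T_D^\sharp(\phi_{I_l}),\qquad G(\xi)=\sum_{k=1}^JP_k^\sharp(\xi_{I_k})\prod_{l<k}\mathsf T_D^\sharp(\xi_{I_l}),$$
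with $\|P_k\|\le C8^{-k}$ and $\|f_J\|\le8^{-J}$. The blocks are disjoint, so $G$ is multi-affine. Its coefficients have absolute sum at most $C^J$. For $s\in[-2,2]$, all values $\psi(s+\delta_j)$ lie in $[-1,1]$, and hence
$$\bigl|G(\psi(s+\delta_1),\dots,\psi(s+\delta_N))-F(s)\bigr|\le4^{-J}.\tag{8}$$

For $j\in I_l$, we have $|\partial_jG|\le\sum_{k\ge l}C8^{-k}2^k\le C4^{-l}$ on $[-1,1]^N$. Now average $G$ over all ordered partitions into blocks. This preserves (8) and the coefficient bound. Each index lies in each block equally often, so the average satisfies
$$|\partial_jG|\le C/N\quad\text{on }[-1,1]^N,\text{ for every }j.\tag{9}$$

*Computation.* Take the $2^N$ coefficients as unknowns and impose three conditions: the coefficient bound, inequality (9) at the vertices of the cube, and inequality (8) with tolerance $2^{-J}$ on a grid of mesh $2^{-J}$. This is a feasible linear program of size $2^{O(J)}$.

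Partial derivatives of a multi-affine polynomial are multi-affine, so any solution satisfies (9) on the whole cube. Since $F$ and $\psi$ are Lipschitz on $[-3,3]$, the grid constraints and (9) imply (2). $\square$

## 4 Hardness for Short Lists

In *learning parity with noise* (LPN), one receives independent pairs $(\xi,y)$ with $\xi$ uniform in $\mathbb F_2^m$. In the planted case, $y=\langle\xi,S\rangle+e$ for a uniform secret $S$ and noise $e\sim\mathrm{Bernoulli}(1/4)$. In the null case, $y$ is an independent uniform bit. The task is to distinguish the two cases. The best known running time is $2^{O(m/\log m)}$ [18], and its optimality is used as a hardness assumption in, for example, [19].

A link is of *logistic type* if it is a Möbius function of $e^{cs}$ for some real $c$. The next theorem covers every other link that is meromorphic on $\mathbb C$. This includes the probit link and the complementary log-log link $1-\exp(-e^s)$.

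**Theorem 2.** *Let $\mu$ extend meromorphically to $\mathbb C$ and not be of logistic type. Let $K=K(d)=o(\log d/\log\log d)$ and $L=K+1$, and let all termination probabilities equal a known value in $[1/K,1]$. Suppose that an efficient algorithm has regret at most $d^{O(1)}n^{1-\varepsilon}$, for some fixed $\varepsilon>0$, whenever the context–offset pairs are i.i.d. Then LPN can be solved with error $o(1)$ by randomized circuits of size $2^{o(m/\log m)}$.*

This obstacle is computational. With these parameters an action amounts to omitting one item. Run Exp4 with reward $\mathbb 1\{\text{some click}\}$ and one expert for each point of a $1/n$-net of the unit ball. Exp4 has regret $O(\sqrt{nL\log N_e})$ against a fixed one of $N_e$ experts [7], and here $\log N_e\le d\Lambda$. The best expert loses $O(1/n)$ per step, and each true reward gap is at most $q^{-K}$ times the gap in click probability. Hence regret $d^{1/2+o(1)}\sqrt{n\Lambda}$ is attainable in exponential time.

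### 4.1 Hiding the Slope

The first step shows that $K+1$ responses leave a relative uncertainty of $2^{-O(K)}$ in the slope. It uses the classical principle that multivalued functions cannot be approximated too quickly by rational functions [20]. Below, $\mathbb E_b$ denotes expectation over uniform $b\in[-1,1]$.

**Lemma 4.** *Let $\mu$ be as in Theorem 2. Let $P$ and $Q$ be real polynomials of degree at most $K+1$, with largest absolute coefficient among them equal to $1$. Then $\Psi=P(\mu)+Q(\mu)\mu'$ satisfies $\mathbb E_b\Psi(b)^2\ge e^{-CK}$.*

*Proof.* Call a complex point regular if it is neither a pole nor a critical point of $\mu$. We claim that there are regular points $s_1,s_2$ with $\mu(s_1)=\mu(s_2)$ and $\mu'(s_1)\ne\mu'(s_2)$.

Otherwise, any two local inverses of $\mu$ on a common disc have the same derivative. They then differ by a constant, which is a period of $\mu$. Let $\mathcal P$ be the period group. The map induced by $\mu$ on $\mathbb C/\mathcal P$ is injective on regular points, and hence everywhere by the open mapping theorem.

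A torus admits no holomorphic injection into the sphere. If $\mathcal P=\{0\}$, then $\mu$ is a Möbius function, which cannot be bounded and strictly increasing on $\mathbb R$. Thus $\mathcal P$ is infinite cyclic. It is closed under conjugation and has no nonzero real element, so its generator is imaginary. Then $\mu$ is an injective meromorphic function of $e^{cs}\in\mathbb C\setminus\{0\}$ with $c$ real, and is therefore of logistic type. This contradiction proves the claim.

Consequently, on some closed disc $\mathcal D$ there are inverse branches $s_1(y),s_2(y)$ with $\mu'(s_1(y))\ne\mu'(s_2(y))$. Choose a bounded domain $\Omega$ that contains $[-1,1]$ and both images of $\mathcal D$, and whose closure avoids the poles. On $\Omega$ we have $|\Psi|\le C^K$.

Let $\iota=\max_{[-1,1]}|\Psi|$. By the two-constants theorem [21], each compact subset of $\Omega$ has an exponent $\vartheta>0$, independent of $\Psi$, such that $|\Psi|\le\iota^\vartheta(\sup_\Omega|\Psi|)^{1-\vartheta}$ on that subset. Hence
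$$|P(y)+Q(y)\mu'(s_l(y))|\le C^K\iota^\vartheta\qquad(y\in\mathcal D,\ l=1,2).$$
Solving this two-by-two system bounds $P$ and $Q$ on $\mathcal D$ by $C^K\iota^\vartheta$. Cauchy's estimates give a bound of the same form on their coefficients. Thus $\iota\ge e^{-CK}$. Since $\Psi$ is $C^K$-Lipschitz on $[-1,1]$, the lemma follows. $\square$

For small $g$, define a law $\mathcal Q_g$ on $\{0,1\}^{K+1}$ as follows. Draw $b$ uniformly from $[-1,1]$, and then draw independent bits with means
$$\mu(b)+g\mu'(b),\ \mu(b),\ \dots,\ \mu(b).$$
This law is affine in $g$.

**Lemma 5.** *There is an integer constant $C_1\ge1$ such that the following holds with $\eta_K=2^{-C_1K}$. If $|u|\le\eta_K$ and $|g-u|\le\eta_K|u|$, then some offset law $\nu_{u,g}$ on $[-1,1]$ gives items with scores $u,0,\dots,0$ the joint attraction law $\mathcal Q_g$.*

*Proof.* For $u=0$, take the uniform law. Otherwise let $D_u(b)=(\mu(b+u)-\mu(b))/u=\mu'(b)+O(|u|)$. The first item attracts with probability $\mu+uD_u$, so it suffices to arrange that
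$$\int\mu^j\,d\nu=\mathbb E_b\mu^j\quad(0\le j\le K+1),\qquad \int\mu^jD_u\,d\nu=\frac gu\,\mathbb E_b[\mu^j\mu']\quad(0\le j\le K).$$
Denote the $2K+3$ integrands by $\varphi_l$. By Lemma 4, their Gram matrix under the uniform law has least eigenvalue at least $e^{-CK}-CK|u|$. The required moments differ from their uniform moments by $O(\eta_K)$.

Seek a density $1+\sum_l\alpha_l\varphi_l$ with respect to the uniform law. For large $C_1$, the resulting linear system has a solution with $\|\sum_l\alpha_l\varphi_l\|_\infty\le e^{CK}\eta_K<1$. The density is therefore positive, and the constraint on $\mu^0$ gives it total mass one. $\square$

### 4.2 The Reduction

Moment matching combined with a polynomial feature map is used in hardness results for noisy halfspaces [22,23]. We need a version in which a relative error $2^{-p}$ costs only degree $p$.

**Lemma 6.** *Let $3\le p\le R$ be integers and $k=32R$. On $\{\pm1\}^k$, define*
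$$u(\sigma)=1-2\Bigl(\frac1k\sum_{j=1}^k\sigma_j\Bigr)^p.$$
*There is a function $g$ with $|g-u|\le2^{3-p}|u|$ pointwise, whose Fourier coefficients satisfy $\hat g(\emptyset)=1$ and $\hat g(T)=0$ for $1\le|T|<R$.*

*Proof.* Let $P$ have degree less than $R$. Under the uniform law, $\|P\|_2\le e^R\|P\|_1$ [24, Theorem 9.22]. The event $\mathcal B=\{|\sum_j\sigma_j|>k/2\}$ has probability at most $2e^{-4R}$. By Cauchy–Schwarz,
$$\mathbb E[|P|\mathbb 1_{\mathcal B}]\le\sqrt2e^{-R}\|P\|_1\le2^{-p}\|P\|_1.$$
We have $|1-u|\le2$ everywhere, and $|1-u|\le2^{1-p}$ outside $\mathcal B$. Therefore
$$|\mathbb E[(1-u)P]|\le2^{2-p}\|P\|_1,\qquad \|uP\|_1\ge\tfrac12\|P\|_1.$$
The functional $uP\mapsto\mathbb E[(1-u)P]$ is thus well defined, with norm at most $2^{3-p}$ on a subspace of $L^1$. By Hahn–Banach it is represented by a function $\varphi$ with $\|\varphi\|_\infty\le2^{3-p}$. Then $g=u(1+\varphi)$ satisfies $\mathbb E[gP]=\mathbb EP$ for every such $P$. $\square$

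*Proof of Theorem 2.* For a large integer $R$, set
$$d=4^R,\qquad p=C_1K(d)+3,\qquad \ell=\lfloor R/p\rfloor,\qquad m=R\ell.$$
The assumption on $K$ gives $\ell/\log R\to\infty$. Take $k$, $u$ and $g$ from Lemma 6, so that $|g-u|\le\eta_K|u|$. We solve LPN on $m$ bits in time $2^{O(R)}$.

*The bandit instance.* We use a Reed–Solomon encoding, similar to the Vandermonde reduction of [25]; see also [19]. View the secret $S$ as a polynomial of degree less than $R$ over $\mathbb F=\mathbb F_{2^\ell}$. Fix distinct points $\alpha_1,\dots,\alpha_k\in\mathbb F$. For a query $\zeta\in\mathbb F^k$, put
$$\sigma_j(\zeta)=(-1)^{\operatorname{Tr}(\zeta_jS(\alpha_j))}.$$
With probability at least $1-k2^{-\ell}=1-o(1)$, all values $S(\alpha_j)$ are nonzero. For such a secret, a uniform query gives a uniform $\sigma$.

Use one constant coordinate and one coordinate for each tuple $((j_l,y_l))_{l\le p}\in([k]\times\mathbb F)^p$. This takes $1+(k2^\ell)^p\le d$ coordinates. Items $2,\dots,K+1$ have context zero. The context of item 1 has entry $1/2$ at the constant coordinate and entry $k^{-p}/2$ at each tuple $((j_l,\zeta_{j_l}))_{l\le p}$. Its other entries are zero, so its norm is at most one.

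For a scale $\delta>0$, give $\theta_*$ the entry $2\delta$ at the constant coordinate and the entries
$$-4\delta\prod_{l\le p}(-1)^{\operatorname{Tr}(y_lS(\alpha_{j_l}))}$$
at the tuples. Item 1 then has score $\delta u(\sigma(\zeta))$.

At each step, draw a uniform query and then an offset from $\nu_{\delta u,\delta g}$, where $u$ and $g$ are evaluated at $\sigma(\zeta)$. Take $\delta=2^{-C_2R}$ with $C_2$ large. Then $\|\theta_*\|_2\le1$ and $|\delta u|\le\eta_K$, so this is a valid i.i.d. instance. Given $\zeta$, its attraction vector has law $\mathcal Q_{\delta g}$.

*Simulation without the secret.* For $T\subseteq[k]$, define an $\mathbb F_2$-linear map $M_T:\mathbb F^k\to\mathbb F_2^m$ by requiring, for all $S$,
$$\langle M_T\zeta,S\rangle=\sum_{j\in T}\operatorname{Tr}(\zeta_jS(\alpha_j)).$$
If $|T|\ge R$, this map is onto. Indeed, a polynomial orthogonal to its image vanishes at $R$ points and is zero.

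Let $\Gamma=\sum_{T\ne\emptyset}|\hat g(T)|\le2^{O(R)}$. It is positive because $g$ has mean one and is negative at $(1,\dots,1)$. At each step, the simulator does the following.

1. Choose a nonempty $T$ with probability $|\hat g(T)|/\Gamma$.
2. Take a fresh LPN sample $(\xi,y)$ and draw $\zeta$ uniformly from $M_T^{-1}(\xi)$.
3. Put $Y=1+2\Gamma\operatorname{sgn}(\hat g(T))(-1)^y$.
4. Give the agent the contexts of $\zeta$. Generate its clicks from an attraction vector with law $\mathcal Q_{\delta Y}$ and independent termination draws.

Since $|Y|\le2^{O(R)}$, the law in step 4 is well defined for large $C_2$. The query is uniform and independent of $T$ and of the noise. Hence $\mathbb E[Y\mid\zeta]$ equals $g(\sigma(\zeta))$ in the planted case, and equals $1$ in the null case. Because $\mathcal Q_g$ is affine in $g$, in the planted case the agent interacts with exactly the instance above.

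*The test.* Let $I_t$ indicate that the agent omits item 1, and put $Z=\sum_tI_tY_t$. Given the past and $\zeta_t$, the choice $I_t$ is independent of $Y_t$. Thus $Z-\sum_tI_t\mathbb E[Y_t\mid\zeta_t]$ is a martingale sum with variance at most $2^{O(R)}n$. In the null case, the subtracted sum is nonnegative.

In the planted case, write $u_t$ and $g_t$ for the values at $\sigma(\zeta_t)$. They have the same sign. Call a step *wrong* if the agent omits item 1 when $u_t>0$, or displays it when $u_t<0$. Then
$$\sum_tI_tg_t=\sum_{t:\,u_t<0}g_t+\sum_{t\text{ wrong}}|g_t|.\tag{10}$$
The first sum on the right is at most $-1/2$ times the number of steps with $\sigma=(1,\dots,1)$. That number is binomial with mean $n2^{-k}$. A wrong step has regret at least $K^{-1}q^Kc_\mu\delta|u_t|$, and $|g_t|\le2|u_t|$. The second sum therefore has expectation at most $2^{O(R)}n^{1-\varepsilon}$.

Take $n=2^{C_3R}$, where $C_3$ is large and may depend on the assumed algorithm. By the Markov and Chebyshev inequalities, the martingale sum, the binomial deviation and the second sum in (10) are all $o(n2^{-k})$ in probability. Thus the event $Z<-n2^{-k}/4$ has probability $1-o(1)$ in the planted case and $o(1)$ in the null case.

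The simulation takes time $2^{O(R)}$, and the table of $g$ can be built into the circuit. Since $\log m\le2\log R$, we have $R=m/\ell=o(m/\log m)$. For any other secret length $m'$, take the least $R$ with $R\ell\ge m'$ and pad the secret with known random bits. By minimality, again $R=o(m'/\log m')$. $\square$

The proof solves LPN on $\Theta((\log d)^2/K)$ bits in time polynomial in $d$. Weaker assumptions therefore still give growing lower bounds on the list length. For example, an efficient algorithm with $K=O((\log d)^a)$, where $0\le a<1$, would solve LPN in time $2^{O(m^{1/(2-a)})}$.

## 5 Conclusion

We have shown that a list of logarithmic length lets an efficient recommender dispense with concatenated user features, for every analytic link. Both of our bounds come from the same fact: $K$ positions determine the user's slope up to an error exponentially small in $K$, and efficient learning needs this error to be nearly inverse polynomial in the dimension. For meromorphic links not of logistic type and horizons polynomial in $d$, the required length lies between order $\log d/\log\log d$ and order $\log d$. The lower bound is conditional on the hardness of LPN.

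The factor $\log\log d$ remains open. We have also not optimized the link-dependent constants in Theorem 1, including the exponent of $d$, and we make no claim about empirical performance.
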